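# Complete and Decidable Verification of Station Keeping for Reversal-Free Planar Switched Systems with Rational First Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle keeps station if it reaches a prescribed region and then stays there. Such properties are commonly proved with invariants and chains of staging sets found by hand. We show that this method is complete, and can be automated, for a large class of nonlinear planar systems. They have finitely many modes with semialgebraic evolution domains, no resets or discrete memory, and no two modes pointing in opposite directions on an open set. If every mode has a rational first integral, then every true semialgebraic safety, reachability or station keeping property has a semialgebraic certificate. For algebraic coefficients, these properties are decidable with no bound on time or on the number of switches. This covers a Dubins vehicle under any semialgebraic range and bearing law with finitely many turn rates. For Darboux first integrals, and hence for all affine modes, certificates can be defined with elementary functions, and decidability follows from Schanuel's conjecture. For arbitrary polynomial modes, every true semialgebraic safety property still has a Pfaffian invariant.

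## 1 Introduction

Hybrid programs [1] describe a switched system as a loop that repeatedly picks a differential equation and follows it within its evolution domain. Martin, Ghorbal, Goubault and Putot [2] used such a program to verify Jaulin's station keeping law [3] for a Dubins vehicle. They derived a rational first integral from Darboux polynomials and used one of its sublevel sets as an invariant. They then proved this set reachable through a chain of staging sets [4]. The chain was built by hand, and they asked how far such proofs can be automated.

There are two questions here. Does a proof of this form exist whenever the property is true? Can an algorithm either find one or refute the property? We treat planar programs of the same shape, with any number of modes and arbitrary semialgebraic domains, which may overlap and may be unbounded. We assume throughout that the program is *reversal-free*: no two modes point in opposite directions on an open set. For semialgebraic specifications we prove the following.

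- If the modes have rational first integrals, every true formula $X\to m_1\cdots m_kP$, where each $m_j$ is $[\alpha]$ or $\langle\alpha\rangle$, has a proof by semialgebraic invariants and chains of staging sets. For algebraic coefficients, truth is decidable (Theorems 4 and 5).
- If the modes have Darboux first integrals, the same holds with certificates defined by elementary functions. Decidability is then conditional on Schanuel's conjecture. This includes planar piecewise affine systems, and the same conclusions hold for the system of [2].
- If the modes are arbitrary polynomial fields, every true safety formula has an invariant in the Pfaffian closure of the real field (Theorem 2).

No robustness or genericity is assumed. Semialgebraic completeness fails for every polynomial field without a rational first integral, and it fails if reversals are allowed (Remarks 2 and 3).

The difficulty is that the set of states from which a target is reachable need not be semialgebraic. Even for piecewise constant fields it can be a spiral with infinitely many turns. We never compute this set. We show that, on the edges of a suitable cell decomposition, it is irregular at only finitely many places, each of which lies on a repelling cycle.

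## 2 The Station Keeping Problem

Let $d$ and $\varphi$ be the range and bearing of a beacon, seen from a Dubins vehicle with unit speed and turn rate $u$. In the coordinates $(x_1,x_2)=(d\cos\varphi,d\sin\varphi)$ the plant of [2] reads
$$\dot x_1=-1-ux_2,\qquad \dot x_2=ux_1. \tag{1}$$
A switching law selects one of several such fields according to the state. We consider all planar systems of this kind.

**Definition 1 (Hybrid Program Model).** A *mode* is a semialgebraic set $H_i\subseteq\mathbb R^2$, where the mode is *enabled*, together with a vector field $f_i$ that is semialgebraic and analytic on a neighborhood of $H_i$. The program is
$$\alpha:=\big\{\{\dot x=f_1(x)\ \&\ H_1\}\cup\dots\cup\{\dot x=f_n(x)\ \&\ H_n\}\big\}^*.$$
A *run* is a finite, possibly empty, concatenation of compact trajectory arcs, each following some $f_i$ inside $H_i$. The program is *reversal-free* if there is no nonempty open set on which two enabled fields are nonzero and have opposite directions.

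For turn rates $u$ and $v$, the determinant of the two fields (1) is $(u-v)x_1$. Dubins programs are therefore reversal-free. Runs can switch only where domains meet, so we read the switching conditions of [2] as non-strict inequalities. A Filippov sliding motion can be added as a mode whose domain is a curve.

Write $\Diamond P$ for the set of points from which some run ends in $P$, and $\Box P$ for the set from which all runs do. These are the meanings of $\langle\alpha\rangle P$ and $[\alpha]P$. We study the properties
$$X\subseteq m_1\cdots m_kP,\qquad m_j\in\{\Box,\Diamond\}. \tag{2}$$
*Safety* is $X\subseteq\Box P$, *reachability* is $X\subseteq\Diamond P$, and *station keeping* is $X\subseteq\Diamond\Box P$. For a deterministic program, the last says that each trajectory from $X$ reaches a point after which no run leaves $P$.

**Integrable modes.** Fix a structure $\mathcal M$ that expands the real field and is a reduct of $\mathbb R_{\mathrm{an},\exp}$. It is o-minimal [5]. *Definable* means definable in $\mathcal M$ with real parameters. For the real field this means semialgebraic. We freely use the standard facts in [6]: monotonicity, $C^1$ cell decomposition, definable choice, curve selection, triangulation, and the drop of dimension at a frontier. Let $\mathbb R_{\mathrm{el}}$ be the real field with $\exp$ and $\sin|_{[0,1]}$.

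**Definition 2.** Mode $i$ is *integrable* in $\mathcal M$ if there are a definable open set $\Omega_i\subseteq H_i$ with $\dim(H_i\setminus\Omega_i)\le1$, and a definable $C^1$ function $V_i$ on $\Omega_i$, such that on $\Omega_i$
$$f_i\ne0,\qquad \nabla V_i\neq0,\qquad \langle\nabla V_i,f_i\rangle=0.$$

| Mode | First integral | Structure |
|---|---|---|
| nonzero field with a rational first integral | that integral | real field |
| (1) with constant $u$ | $ud^2+2x_2$ | real field |
| $\dim H_i\le 1$ | none needed | real field |
| (1) with $u=-\sin\varphi$ | $x_2e^{-d}$ | $\mathbb R_{\mathrm{el}}$ |
| nonzero field with a Darboux integral $e^{g/h}\prod p_j^{\lambda_j}$, such as an affine field | real or imaginary part of a branch of its logarithm | $\mathbb R_{\mathrm{el}}$ |
| polynomial field with no zero on the compact set $\overline{H_i}$ | finitely many flow box coordinates | $\mathbb R_{\mathrm{an}}$ |

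*Table 1: Integrable modes.*

The *interior* of a run is the run without its first and last instants. A *step* $x\to y$ is an empty run, or an arc of a mode $i$ whose interior lies inside $\Omega_i$ or is disjoint from $\Omega_i$. Runs are definable in $\mathbb R_{\mathrm{an},\exp}$, so the times at which a run lies in a definable set form a finite union of points and intervals. In particular, every run is a finite sequence of steps.

**Definition 3 (Certificates).**

- An *invariant* is a set closed under steps.
- A *progress function towards* $Y$ is a definable $p:\mathbb R^2\to[0,\infty]$ such that every $x\notin Y$ with $p(x)<\infty$ has a step $x\to x'$ with $p(x')\le p(x)-1$. Its *staging set* is $\{p<\infty\}$.
- A *chain* from $X$ to $Z$ is a list of progress functions $p_1,\dots,p_s$, with staging sets $S_1,\dots,S_s$, such that $p_j$ is towards $Z\cup S_1\cup\dots\cup S_{j-1}$ and $X\subseteq Z\cup S_1\cup\dots\cup S_s$.
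- A *certificate* for (2) consists of definable sets $X=Y_0,Y_1,\dots,Y_k=P$ and a witness for each $j$. If $m_j=\Box$, the witness is a definable invariant $I$ with $Y_{j-1}\subseteq I\subseteq Y_j$. If $m_j=\Diamond$, it is a chain from $Y_{j-1}$ to $Y_j$.

A certificate clearly implies (2). Progress is measured per step, as in the loop convergence rule of [1], whereas [4] measures it per unit of time. Thus we need no assumption that solutions exist for all time.

## 3 Generating Cells from First Integrals

Except in Theorem 2 and Remarks 2 and 3, $\alpha$ is from now on reversal-free and its modes are integrable in $\mathcal M$.

**Lemma 1.** *For definable $D$, the relation "some step from $x$ to $y$ has its interior in $D$" is definable. If the theory of $\mathcal M$ is decidable and the data are given by formulas without parameters, a formula for it can be computed.*

*Proof.* Fix a mode $i$ and $x\ne y$. We may take the step injective. Its interior lies in one member of a definable family of sets of dimension at most one, namely the sets $D\cap\{V_i=c\}$ and the set $D\cap(H_i\setminus\Omega_i)\cap\{f_i\neq0\}$. Cell decomposition splits the members, uniformly, into boundedly many points and $C^1$ arcs on which $f_i$ is everywhere or nowhere tangent. So the step consists of boundedly many subarcs of tangent arcs, oriented by $f_i$ and joined end to end at points of the member.

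Conversely, any such concatenation with both ends in $H_i\cap\{f_i\ne0\}$ is a step, because a trajectory converging to a regular point reaches it in finite time. This description is first-order. If the theory is decidable, the decomposition can be found by search. ∎

**Progress functions with auxiliary variables.** A *cost* is a definable $r:\mathbb R^2\times\mathbb R^2\to[0,\infty]$ such that, for every $y$, $r(y,y)=0$ and $r(\cdot,y)$ is a progress function towards $\{y\}$. A relation is *steerable* if it is definable and some cost is finite on it. The relations of Lemma 1 are steerable.

**Lemma 2.**

(a) *Let $r$ be a cost, $\Sigma$ a definable set of "waypoints" $(y,\lambda)\in\mathbb R^2\times\mathbb R^s$, and $\beta:\Sigma\to[0,\infty)$ definable. Suppose that each waypoint with $y\notin Y$ has a next waypoint $(y',\lambda')$ with $y'\ne y$ and $r(y,y')+\beta(y',\lambda')\le\beta(y,\lambda)$. Then*
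$$p(x)=2\inf_{(y,\lambda)\in\Sigma}\big(r(x,y)+\beta(y,\lambda)\big)$$
*is a progress function towards $Y$.*

(b) *Steerable relations are closed under union and composition. The preimage of a definable set $Y$ under a steerable relation has a chain to $Y$.*

(c) *Let $T$ be a definable relation whose pairs $x\neq y$ are joined by a definable family of injective paths $\gamma_{xy}:[0,1]\to\mathbb R^2$. Suppose that for each such pair there is $\delta>0$ such that two steps lead from $\gamma_{xy}(s)$ to $\gamma_{xy}(s')$ whenever $s\le s'\le s+\delta$. Then $T$ is steerable.*

*Proof.* (a) Let $x\notin Y$ with $p(x)<\infty$. Choose a waypoint that comes within $1/2$ of the infimum. If its position $y$ equals $x$, replace it by the next waypoint. Some step from $x$ now lowers $r(\cdot,y)$ by at least $1$, and hence lowers the infimum by at least $1/2$.

(b) The minimum of two costs is a cost. This handles unions and lets us use one cost $r$ for both relations. For composition, fix $z$ and apply (a) to $Y=\{z\}$, with the waypoints $y$ for which $\beta(y):=r(y,z)$ is finite. The next waypoint is always $z$, and the resulting function is definable in $(x,z)$. For preimages, take $\Sigma=Y$ and $\beta=0$.

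(c) Let $r$ be the least number of steps between two points if it is at most two, and $\infty$ otherwise. Choose $\delta(x,y)$ definably. For fixed $y$, apply (a) to $Y=\{y\}$. The waypoints are $y$, with $\beta=0$, and the points $\gamma_{xy}(s)$ for $s<1$, with $\lambda=(x,s)$ and $\beta=2+2(1-s)/\delta(x,y)$. The next waypoint has parameter $\min(1,s+\delta)$. ∎

**Cells.** Triangulate the sphere $\mathbb R^2\cup\{\infty\}$ definably, with $\infty$ as a vertex. Make the triangulation compatible with the initial and target sets under study, with the $H_i$ and $\Omega_i$, and with the signs of the $\det(f_i,f_j)$. Where such a determinant is nonzero, $(V_i,V_j)$ is a local diffeomorphism, so its fibers are uniformly finite. After sorting points by their lexicographic position in their fiber, we may require $(V_i,V_j)$ to be injective on each such open triangle.

The open triangles are the *faces*. Their closures in the sphere are closed discs. Add finitely many vertices on their sides so that each resulting open *edge* is a $C^1$ arc, along which each enabled field is identically zero, or nonzero and tangent, or nowhere tangent. Faces, edges and vertices are the *cells*. Let $\Gamma\subseteq\mathbb R^2$ be the union of the edges and the finite vertices.

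**Lemma 3.** *For each face $F$, the relation "some run from $x$ to $y$ stays in $F$" is steerable.*

*Proof.* Assume that some mode is enabled on $F$. The enabled fields do not vanish there. No two are opposite at a point, since they would then be opposite on all of $F$. The signs of the determinants therefore select one of three cases throughout $F$.

*All fields have the same direction.* Then every run is a single step, and Lemma 1 applies.

*No closed half-plane contains all the fields.* Cyclically consecutive directions then make angles less than $\pi$. By the inverse function theorem, two steps from $x$ fill the local sector between two consecutive forward trajectories. So they reach a neighborhood of $x$, of locally uniform size. Apply Lemma 2(c) to $F\times F$, using the straight segments of the triangle as paths.

*All fields lie in the convex cone of two independent enabled fields $f,g$.* With suitable signs, $(a,b)=(\pm V_g,\pm V_f)$ identifies $F$ with an open definable set in which $f$ points to the right and $g$ points upwards. Both coordinates are nondecreasing along runs. Finitely many vertical lines cut this set into pieces
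$$C=\{a_0<a<a_1,\ l(a)<b<h(a)\},$$
where each of $l,h$ is continuous and monotone, or infinite.

Let $x\le y$ in $C$ for the product order. On $[a(x),a(y)]$, monotonicity gives $l<b(y)$ and $h>b(x)$. Put
$$\mu=\tfrac12\big(\max(l,b(x))+\min(h,b(y))\big).$$
Both terms are nondecreasing, since a decreasing $l$ or $h$ makes its term constant. Also $l<\mu<h$ and $b(x)\le\mu\le b(y)$. The graph of $\mu$ and two vertical segments thus form a monotone path from $x$ to $y$ in $C$. By compactness, nearby points of this path are joined by an $f$-step and a $g$-step in $C$. So the order on $C$ is realized by runs in $C$, and is steerable by Lemma 2(c).

A run in $F$ meets each cutting line during at most one time interval, in which it makes one $g$-step. Between lines it stays in one piece $C$. Apart from a first and a last step, it there joins two ordered points of $C$. Our relation is therefore a finite union of compositions of these orders and of steps in $F$. ∎

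**Lemma 4.** *Each edge $e$ is of one of the following kinds.*

- Sliding: *for some orientation of $e$, the relation $x\le y$ on $e$ is steerable.*
- Transverse: *no run moves along $e$, and no adjacent face is used both to arrive at $e$ and to leave $e$.*

*Proof.* If an enabled field is nonzero and tangent, $e$ is sliding. Otherwise, suppose that mode $i$ leaves $e$ into a face $F$ and mode $j$ arrives at $e$ from $F$. They then do so transversally at every point of $e$. They do not have the same direction near $e$, so $\det(f_i,f_j)$ has a constant nonzero sign on $F$.

From $x\in e$, follow $f_i$ for a small time $t$, and then $f_j$ back to $e$. The landing point is continuous in $(x,t)$ and equals $x$ for $t=0$. By the sign condition it is strictly monotone in $t$, in a direction independent of $x$. On each compact subarc, all small displacements in that direction therefore take two steps. Lemma 2(c) applies. ∎

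Fix an orientation as above on each sliding edge. A transverse edge that can be both reached and left is called *one-way*. All runs arrive at it from one adjacent face, its *entry face*, and leave it into the other, its *exit face*. Every point of a one-way edge has a step into the exit face.

Let $Q$ be the reflexive relation consisting of the pairs $(x,y)$ such that

- some run from $x$ to $y$ has its interior in a face, or
- some step from $x$ to $y$ has its interior in an edge, or
- $x\le y$ on a sliding edge.

By Lemmas 1–4, $Q$ and its powers are steerable. A *move* is a pair of distinct points of $\Gamma$ that belongs to $Q$. A run realizing a move through a face is a *chord*. Any run between points of $\Gamma$ gives a finite sequence of moves. A move that starts or ends on a transverse edge is realized by a chord.

## 4 Safety Analysis

Fix a union of cells $Z$ and let $B=\Diamond Z$. The complement of $B$ is invariant. Let $B_N$ be the definable set of points that reach $Z$ in at most $N$ steps, so that $B=\bigcup_NB_N$. A *route* is a finite concatenation of runs and of compact segments inside edges.

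The next lemma says that a route cannot spiral for long among points of $B$ without meeting a short run to $Z$.

**Lemma 5.** *Let $e$ be a one-way edge, oriented either way, and let $b_1<b_2<\cdots$ lie in $B\cap e$. There are $m$ and $N$ such that $B_N$ meets every route that starts in $(b_1,b_2)$, ends in $(b_m,b_{m+1})$, and visits all the intervals $(b_j,b_{j+1})$ in between.*

*Proof.* We may assume $e\cap Z=\emptyset$. Choose runs $\rho_j$ from $b_j$ to $Z$. Infinitely many of them end in the same cell $C\subseteq Z$. Take one, $\rho_n$ with $n\ge2$, and let $c$ be its number of visits to $e$. Take another, $\rho_m$ with $m>n+c$. Choose $N$ so that $B_N$ contains $\rho_1,\dots,\rho_m$.

Suppose that a route $\sigma$ as in the statement avoids $B_N$. Near $e$, use definable coordinates in which $e$ is horizontal and increases to the right, and the exit face is above. Orient the plane accordingly. Close $\sigma$ by the leftward segment of $e$ from its end to its start. Let $w$ be the winding number of this closed curve. It is constant on $C$, which is connected and misses the curve. Let $b_j^+$ denote a point just above $b_j$.

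For $j\in\{n,m\}$, the run $\rho_j$ meets the curve only on the closing segment. It always crosses that segment upwards, and each crossing lowers $w$ by one. Hence $w(b_j^+)=w(C)+c_j$, where $c_j\geq 0$ counts the returns of $\rho_j$ to the segment. It follows that
$$w(b_n^+)-w(b_m^+)\le c.$$

Now move horizontally from $b_n^+$ to $b_m^+$ at a small height. By the monotonicity theorem in $\mathbb R_{\mathrm{an},\exp}$, we cross $\sigma$ exactly once for each of its departures from the interval $(b_n,b_m)$ of $e$. Each crossing lowers $w$ by one. Since $\sigma$ avoids $b_1,\dots,b_m$, it departs from each $(b_j,b_{j+1})$ with $n\le j<m$. Thus $w(b_n^+)-w(b_m^+)\ge m-n>c$, a contradiction. ∎

**Theorem 1 (Completeness of Invariants).** *Let $\alpha$ be reversal-free with modes integrable in $\mathcal M$. If $X,P$ are definable and $X\subseteq\Box P$, there is a definable invariant $I$ with $X\subseteq I\subseteq P$.*

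*Proof.* Take $Z=\mathbb R^2\setminus P$, so that $X\cap B=\emptyset$. A *gap* is a vertex outside $B$, or a connected component of $e\setminus B$ for an edge $e$. There may be infinitely many gaps, but each is a point or an interval, and hence definable. Draw an arrow $G\to G'$ between gaps if a move leads from a point of $G$ to a point of $G'$.

The set $Q(G)\cap\Gamma$ is a finite union of points and intervals disjoint from $B$. So each gap has finitely many successors. Likewise, $Q(X)$ meets finitely many gaps. We claim that only finitely many gaps descend from these.

Otherwise König's lemma gives an infinite path of distinct gaps. A sliding edge carries at most one gap, because $B$ meets it in an initial segment. The path therefore eventually stays on transverse edges, and these are one-way. Its chords, joined by segments inside the gaps, form routes that avoid $B$. Some edge carries infinitely many of these gaps, and they have a monotone subsequence. Consecutive members of the subsequence are separated by points of $B$. This contradicts Lemma 5.

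Let $D$ be the union of the finitely many gaps so obtained, including those that meet $Q(X)$. Put $I=Q(X\cup D)$. This set is definable, contains $X$, misses $B$, and satisfies $I\cap\Gamma=D$. A run starting in $I$ stays in $I$ up to its first visit to $\Gamma$, by the definition of $Q$. It is then in $D$, and the argument repeats. So $I$ is invariant. ∎

This proof uses only images of individual sets under $Q$, which lets us dispense with first integrals. Let $\mathcal P$ be the Pfaffian closure of the real field. By Speissegger's theorem [7], $\mathcal P$ is o-minimal. Moreover, if $G$ is $C^1$ and $\mathcal P$-definable on an open set, then every solution of $y'=G(x,y)$ on an open interval is $\mathcal P$-definable.

**Theorem 2 (Arbitrary Polynomial Modes).** *Let $\alpha$ be reversal-free with nonzero polynomial fields. If $X,P$ are semialgebraic and $X\subseteq\Box P$, there is a $\mathcal P$-definable set $I$, closed under runs, with $X\subseteq I\subseteq P$.*

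*Proof.* In this proof "definable" refers to $\mathcal P$, and a step is any arc of a mode. Use a cylindrical algebraic decomposition compatible with $X$, $P$, the $H_i$, and the signs of the components and pairwise determinants of the fields. Let $\tilde f_i$ be $f_i$ divided by the gcd of its components; it has finitely many zeros. Add vertical lines, and vertices on them, until each edge is smooth with one face on each side, and each $\tilde f_i$ is nonzero and everywhere or nowhere tangent along it.

The three cases for faces and Lemma 5 did not use first integrals. Neither did Lemma 4, if "steerable" is weakened to "realized by runs". The proof of Theorem 1 thus applies once $Q(D)$ is known to be definable for definable $D$. Only runs through a face
$$F=\{s<x_1<t,\ l(x_1)<x_2<h(x_1)\}$$
need attention.

*Leaves are ordered.* The *leaves* of an enabled field are its maximal trajectories in $F$. They are all vertical segments, ordered by abscissa, or all graphs of monotone solutions of a semialgebraic equation. Each is definable.

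In the second case, an end of a leaf with abscissa in $(s,t)$ lies on $l$ or on $h$. Each of these boundaries receives only left ends or only right ends. For a finite boundary this follows from the condition on $\tilde f_i$, and for an infinite one from the sign of the slope. Extend each leaf to $(s,t)$ by following the boundary beyond its ends. Two distinct extended graphs can meet only on a boundary, and then they agree everywhere to the left or everywhere to the right. So they are totally ordered.

The leaves above a given leaf fill an open definable set, and so do those below it. The leaves meeting a connected set therefore form an interval of the order. The order is strictly monotone along any transversal arc. Any interval of leaves has a definable union. Indeed, a nonempty proper initial interval has a boundary point in $F$, on some leaf $L$. Its union is then the set below $L$, with or without $L$.

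*Arrivals.* Say that a mode *arrives* at a point from $D$ if it has an arc ending there with interior in $D$. For definable $D$, the arrival points in a definable set of dimension at most one form a definable set. To see this, remove finitely many points and split the rest into arcs. Choose them so that enabledness, vanishing and tangency of the field are constant, as is membership in $D$ on the arc and on each of its sides. Arrival is then constant on each arc.

*One step.* We show that the part of $F$ reached from $D$ by one step through $F$ is definable, by splitting $D$ into cells. A point or a tangent arc contributes part of one leaf. A transversal arc in an edge contributes an interval of leaves. For a transversal arc $\tau\subseteq F$, let $W$ be the union of the leaves meeting it. Then $\tau$ contributes itself and some connected components of $W\setminus\tau$. An open cell contributes itself and the image of the arrival points on its boundary in $F$.

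*Runs in $F$.* In the first two cases of Lemma 3, runs from a nonempty $D\subseteq F$ reach a one-step image or all of $F$. In the third case, let $a(x)$ and $b(x)$ be the $g$-leaf and the $f$-leaf through $x$, ordered so that both are nondecreasing along runs.

Suppose $a(x)\le a(y)$ and $b(x)\le b(y)$. Join $x$ to $y$ by the fewest possible segments of leaves, in either direction. Suppose two segments separated by a single one had opposite directions. The transversal leaf through the far end of one would then meet the other and give a path with fewer segments. So all $f$-segments have one direction, as do all $g$-segments, and these directions are forward. Thus $y$ is reachable from $x$.

The set reached from $D$ is $D$ together with the set reached from those of its boundary points in $F$ that belong to $D$ or are arrival points. Split these into points and arcs $\tau$ along which $a$ and $b$ are monotone. Let
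$$A_\tau=\{x: a(x)\ge a(z)\text{ for some }z\in\tau\},$$
and define $A'_\tau$ likewise with $b$. If $a$ and $b$ vary strictly in opposite senses along $\tau$, the set reached from $\tau$ is its one-step $g$-image together with $A'_\tau\cap\{x:a(x)>a(z)\text{ for all }z\in\tau\}$. Otherwise it is $A_\tau\cap A'_\tau$. These sets are definable.

Finally, a run with interior in $F$ consists of a first step, a run in $F$, and possibly an arrival on $\Gamma$. So $Q(D)$ is definable. ∎

## 5 Reachability Analysis

We return to integrable modes, with $Z$ a union of cells and $B=\Diamond Z$. A definable set is *settled* if it has a chain to $Z$. Each $B_N$ is settled, and hence so is each point of $B$. Finite unions and definable subsets of settled sets are settled, as is any definable set with a chain to a settled set.

Identify each edge definably with $(0,1)$. A *germ* on it is a symbol $c^+$ with $0\le c<1$, or $c^-$ with $0<c\le1$. Its *neighborhoods* are the intervals $(c,c+\varepsilon)$, respectively $(c-\varepsilon,c)$. A sequence *converges* to a germ if it is eventually in each neighborhood. Every sequence in $\Gamma$ has a subsequence that is constant or converges to a germ.

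A germ is *settled* if one of its neighborhoods is. It is *critical* if it is not settled although all its neighborhoods meet $B$. A definable set that meets all neighborhoods of a germ contains one of them. Lemma 2(b) therefore gives the following.

**(S1)** If $D$ is settled and $Q^{-k}(D)$ meets every neighborhood of $\xi$, then $\xi$ is settled.

A chord ending in $B$ lies in some $B_N$, which gives a second criterion.

**(S2)** If a fixed chord ending in $B$ is met by a chord from $x$, for all $x$ near $\xi$, then $\xi$ is settled.

We first describe the critical germs, and then treat the rest of the plane.

### 5.1 The Special Case (Critical Germs)

Write $\xi\Rightarrow\eta$ if there are moves $(x_n,y_n)$ with $x_n$ converging to $\xi$ and $y_n$ to $\eta$. Curve selection and monotonicity then give a definable homeomorphism from a neighborhood of $\xi$ onto a neighborhood of $\eta$. It sends $\xi$ to $\eta$, and its graph consists of moves.

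When discussing a single germ, we use a coordinate in which it is $0^+$. The germ is *repelling* if, for some $k$, there are pairs $(x_n,y_n)\in Q^k$ with $0<x_n<y_n\to0$. Curve selection then gives a definable increasing homeomorphism $\psi$ between neighborhoods of the germ, with $\psi(x)>x$ and graph in $Q^k$.

**Lemma 6.** *At a repelling germ, $(0,c]$ has a chain to $[c,\psi(c)]$ for every small $c>0$.*

*Proof.* Let $r$ be a cost that is finite on $Q^k$. For small $c$, the function $r(x,\psi(x))$ is continuous on $(0,c]$. For $0<\lambda\le c$, let $M(\lambda)$ be its maximum on $[\lambda,c]$, and let $\delta(\lambda)>0$ be the minimum of $\psi(x)-x$ there. Apply Lemma 2(a) with waypoints $y\in[\lambda,\psi(c)]$ and
$$\beta(y,\lambda)=M(\lambda)\,\frac{\psi(c)-y}{\delta(\lambda)}.$$
For $y<c$, the next waypoint is $(\psi(y),\lambda)$. ∎

**Lemma 7.** *If $\eta$ is a critical germ on a one-way edge, at most one critical germ $\xi$ satisfies $\xi\Rightarrow\eta$.*

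*Proof.* Suppose that $\xi\ne\xi'$ both do. The moves are chords of the entry face, so $\xi,\xi',\eta$ are distinct germs on its boundary circle. Each point $y$ near $\eta$ is the end of a chord $\sigma_y$ starting near $\xi$, and of a chord $\sigma'_y$ starting near $\xi'$.

After exchanging $\xi$ and $\xi'$ if necessary, the ends of $\sigma_y$ and $\sigma'_z$ alternate on the circle whenever $y$ is closer to $\eta$ than $z$ is. Such chords meet. We may fix $z\in B$ because $\eta$ is critical. Then (S2) settles $\xi$, a contradiction. ∎

**Proposition 1.** *There are finitely many critical germs. Each critical germ $\xi$ is repelling, lies on a one-way edge, and satisfies $\xi'\Rightarrow\xi$ for some critical germ $\xi'$.*

*Proof.* The *rank* of $x\in B\cap\Gamma$ is the least number of moves leading from $x$ to $Q^{-1}(Z)$. Let $\xi$ be critical. Choose neighborhoods $U_n$ shrinking to $\xi$, and points $x_n$ of least rank in $B\cap U_n$. By (S1), their ranks tend to infinity.

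Let $x_n=x_n^0,x_n^1,\dots$ be a shortest sequence of moves to $Q^{-1}(Z)$. Pass to a diagonal subsequence such that, for each $j$, the sequence $x_n^j$ is eventually constant or converges to a germ $\xi_j$. By (S1), it cannot be constant and $\xi_j$ cannot be settled. We obtain critical germs
$$\xi=\xi_0\Rightarrow\xi_1\Rightarrow\xi_2\Rightarrow\cdots.$$

*Step 1: only finitely many terms lie on sliding edges.* On a sliding edge $e$, each point of $B$ settles all earlier points. The only possible critical germ is therefore $c^-$ with $c=\sup(B\cap e)$, and sliding moves towards it.

Suppose this germ equals both $\xi_i$ and $\xi_j$ with $j\ge i+2$. Then $x_n^j$ is farther from it than $x_n^i$ is, since otherwise sliding would shorten the sequence. So the germ is repelling. In its own coordinate, take a small $c'\in B$. The interval $[c',\psi(c')]$ slides to $c'$, so Lemma 6 settles the germ. This is a contradiction.

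Hence there is $j_0$ such that $\xi_j$ lies on a one-way edge for all $j\ge j_0$.

*Step 2: some germ repeats after $j_0$.* Otherwise some edge carries a subsequence $\xi_{j_1},\xi_{j_2},\dots$ with strictly monotone base points. Choose $b_i\in B$ near $\xi_{j_{2i-1}}$, so that $(b_i,b_{i+1})$ contains a neighborhood of $\xi_{j_{2i}}$. Take $m,N$ from Lemma 5.

Compose the homeomorphisms attached to the arrows. Every $x$ near $\xi_{j_2}$ then starts a run of $k=j_{2m}-j_2$ chords that visits $(b_1,b_2),\dots,(b_m,b_{m+1})$ in turn. This run meets $B_N$, so $x\in Q^{-k}(B_N)$. By (S1), $\xi_{j_2}$ is settled, a contradiction.

*Step 3: $\xi$ is periodic and repelling.* Let $\xi_i=\xi_j$ with $j_0\le i<j$. Lemma 7 gives $\xi_{i-1}=\xi_{j-1}$, and this germ again lies on a one-way edge. Continuing backwards, we find that $\xi_0$ recurs and that all the germs involved lie on one-way edges. Let $k>0$ be least with $\xi_k=\xi_0$. The same cancellation shows that $\xi_0,\dots,\xi_{k-1}$ are distinct.

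The points $x_n^k$ converge to $\xi$. They have smaller rank than $x_n$, so they lie outside $U_n$. Thus $\xi$ is repelling, with exponent $k$.

*Step 4: $k$ is at most the number of edges.* Two arrows of the cycle that use the same face involve four distinct germs, because no edge has that face as both entry and exit face. The two pairs do not alternate on the boundary circle, since otherwise (S2) would settle one of the germs.

We can therefore choose a point near each $\xi_j$ and join consecutive points by simple arcs through the faces, with disjoint interiors. The result is a Jordan curve that crosses edges only from entry face to exit face. Successive crossings of a Jordan curve along an edge have opposite directions. So each edge is crossed at most once.

*Step 5: finiteness.* Suppose there are infinitely many critical germs. Then infinitely many lie on one edge $e$, have the same $k$, and have the form $c^+$ for one orientation of $e$. For each of them, $(c,c)$ is in the closure of
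$$A=\{(x,y)\in Q^k\cap e^2: x<y\}.$$
The boundary of $A$ relative to $\{x<y\}$ has dimension at most one, so its closure meets the diagonal in a finite set. For all but finitely many of these $c$, the set $A$ therefore contains every pair $x<y$ near $(c,c)$. Take $b\in B$ slightly larger than such a $c$. Then $(c,b)\subseteq Q^{-k}(\{b\})$, and $c^+$ is settled. This is a contradiction. ∎

### 5.2 The Generic Case (Away from Critical Germs)

**Lemma 8.** *If $U$ consists of one neighborhood of each critical germ, then $(B\cap\Gamma)\setminus U$ is definable and settled. Moreover, no neighborhood of a critical germ is contained in $B$.*

*Proof.* Each germ that is not critical has a neighborhood that is settled or disjoint from $B$. Each point is settled or outside $B$. By compactness of $[0,1]$, finitely many such neighborhoods and points, together with $U$, cover $\Gamma$. The union of the settled ones, minus $U$, is $(B\cap\Gamma)\setminus U$.

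Suppose that a critical germ has a neighborhood inside $B$. By Proposition 1, for small $c$ the interval $[c,\psi(c)]$ lies in $B$ and contains no base point of a critical germ. It is settled by the first part. Lemma 6 then settles the germ, a contradiction. ∎

**Theorem 3 (Completeness of Staging Sets).** *Let $\alpha$ be reversal-free with modes integrable in $\mathcal M$. If $X,Z$ are definable and $X\subseteq\Diamond Z$, there is a chain from $X$ to $Z$.*

*Proof.* Take cells compatible with $X$ and $Z$. It suffices to show that every cell contained in $B$ is settled. For vertices and edges, this follows from Lemma 8.

Let $F\subseteq B$ be a face not contained in $Z$. Every point of $F$ is $Q$-related to a point of $B\cap\Gamma$ at which a run arrives from $F$. Suppose that such a point lies on an edge carrying a critical germ $\xi$. Then $F$ is the entry face of that edge. By Proposition 1, it is also the exit face of an edge $e'$ carrying a critical germ $\xi'\Rightarrow\xi$. Every point of $e'$ has a step into $F$, so $e'\subseteq B$. This contradicts Lemma 8.

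Hence $F\subseteq Q^{-1}\big((B\cap\Gamma)\setminus U\big)$, which is settled. ∎

The set $\Box P$ need not be definable, so Theorems 1 and 3 do not yet cover station keeping. We show that a definable part of $\Box P$ is enough.

**Proposition 2.** *For every definable $P$ there is a definable $K\subseteq\Box P$ with $\Diamond\Box P=\Diamond K$.*

*Proof.* Take $Z=\mathbb R^2\setminus P$, so that $\Box P=\mathbb R^2\setminus B$. At each critical germ choose $c$ so small that the intervals $(0,\psi(c)]$ are pairwise disjoint. Let $U$ be the union of the intervals $(0,c)$.

The set $K_0=\Gamma\setminus(U\cup B)$ is definable by Lemma 8. Let $K_1=P\setminus Q^{-1}(\Gamma)$. Its points cannot leave their face, which lies in $P$. So $K=K_0\cup K_1$ is a definable subset of $\Box P$.

A point of $\Box P$ outside $K_1$ reaches $\Gamma\setminus B$. If it lands in $U$, iterating $\psi$ takes it to $[c,\psi(c)]$, still outside $B$. In either case it reaches $K_0$. Thus $K\subseteq\Box P\subseteq\Diamond K$. ∎

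Together, Theorems 1 and 3 and Proposition 2 give the main results.

**Theorem 4 (Completeness).** *Let $\alpha$ be reversal-free with modes integrable in $\mathcal M$, and let $X,P$ be definable. Property (2) holds if and only if it has a definable certificate.*

*Proof.* By Proposition 2 and complementation, each $\Box\Diamond P$ equals $\Box J$ for some definable $J$. Also $\Diamond\Diamond=\Diamond$ and $\Box\Box=\Box$. By induction, $m_1\cdots m_kP=m_1P'$ for some definable $P'$.

Assume (2) and argue by induction on $k$. The case $k=1$ is Theorem 1 or Theorem 3. For $k>1$, write $m_2\cdots m_kP=m_2P'$ with $P'$ definable. It suffices to find a definable $Y$ with $X\subseteq m_1Y$ and $Y\subseteq m_2P'$.

- If $m_1m_2=\Diamond\Diamond$, take $Y=X$.
- If $m_1m_2=\Diamond\Box$, take the set $K$ that Proposition 2 gives for $P'$.
- If $m_1=\Box$, write $\Box m_2P'=\Box J$ with $J$ definable. Theorem 1 gives a definable invariant $Y$ with $X\subseteq Y\subseteq J$. Then $X\subseteq\Box Y$ and $Y\subseteq\Box J\subseteq m_2P'$. ∎

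**Theorem 5 (Decidability).** *Consider reversal-free programs and semialgebraic sets $X,P$, all with real algebraic coefficients. Let the data $\Omega_i,V_i$ be part of the input, given by formulas without parameters.*

(a) *If these data are semialgebraic, in particular if the first integrals are rational, then property (2) is decidable.*

(b) *If they are definable in $\mathbb R_{\mathrm{el}}$, then property (2) is decidable provided Schanuel's conjecture holds.*

*Proof.* The theory of the real field is decidable [8]. That of $\mathbb R_{\mathrm{el}}$ is decidable under Schanuel's conjecture ([9] and [10, Theorem 3.1]).

A *template* is a finite list of formulas, with free parameters, intended to describe a certificate. By Lemma 1, the statement that some parameter values turn a given template into a certificate is a computable first-order sentence.

If (2) fails, then some $x\in X$ satisfies the dual property, obtained by exchanging $\Box$ with $\Diamond$ and complementing $P$. Enumerate the templates. For each, test whether it yields a certificate for (2), and whether it yields a certificate for the dual property from $\{x\}$ for some $x\in X$. By Theorem 4 one of these tests eventually succeeds, and by soundness its answer is correct. ∎

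**Corollary 1.** *Let the Dubins vehicle (1) have finitely many constant turn rates, each enabled on a semialgebraic set, with all coefficients algebraic. For semialgebraic $X,P$ with algebraic coefficients, every property (2) is decidable. The station keeping radius*
$$\rho^*=\inf\{\rho\ge0: X\subseteq\Diamond\Box\{d\le\rho\}\}$$
*is an algebraic number whenever it is finite.*

*Proof.* The first claim follows from Table 1 and Theorem 5(a). Some template proves or refutes the inclusion at $\rho=\rho^*$. The set of $\rho$ for which it does so is semialgebraic over $\mathbb Q$. If $\rho^*$ were transcendental, this set would contain a neighborhood of $\rho^*$. But the inclusion is false below $\rho^*$ and true above it. ∎

**Remark 1 (Controller design).** Enable all the turn rates on a semialgebraic set of admissible states. Then $X\subseteq\Diamond Z$ says that the vehicle can be steered to $Z$ from every initial state within the constraints, so this design problem is decidable. If the answer is positive, apply definable choice to a chain, using the first staging set that contains the current state. This gives the next turn rate and the next switching point as semialgebraic functions of the state.

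**Remark 2 (Rational first integrals are necessary).** Every polynomial field $f$ without a rational first integral has a true semialgebraic safety property, with real coefficients, that has no semialgebraic invariant.

By the Darboux–Jouanolou theorem [11], $f$ has finitely many irreducible invariant algebraic curves. Take a regular point $o$ on none of them, and affine coordinates in which $f(o)$ points to the right. Use the single mode $(f,H)$, where $H$ is a small closed square centered at $o$. Let $q$ be the point where the trajectory of $o$ reaches the right side. Take $X=\{o\}$ and declare the rest of that side unsafe.

Near an interior point of the arc from $o$ to $q$, every point off the arc flows to the unsafe set. So a separating invariant coincides there with the arc. If it were semialgebraic, the trajectory of $o$ would lie on an invariant algebraic curve, which it does not.

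**Remark 3 (Reversals must be excluded).** In complex notation, let $v=(3+4i)/5$. Enable the fields $\pm1$ on $|z|\le1$ and $\pm\bar vz^2$ on $|z|\ge1$. They have the rational first integrals $\operatorname{Im}z$ and $\operatorname{Im}(v/z)$.

On the unit circle the inner modes induce the reflection $z\mapsto-\bar z$. The outer modes induce $z\mapsto-v^2\bar z$, except at $\pm v$. These reflections generate a group containing the irrational rotation by $v^2$, so its orbits are countable and dense. Take $x,y$ in different orbits that avoid $\pm v$. Then $y$ is not reachable from $x$. Yet an o-minimal invariant containing $x$ contains all but finitely many points of the circle. It therefore meets the orbit of $y$, and so contains $y$.

## 6 Related Work

Maler and Pnueli [12] introduced the use of the Jordan curve theorem to decide reachability for deterministic planar systems with piecewise constant derivatives. Čerāns and Vīksna [13] treated partitions of the plane with one field per region and polynomially described trajectories. Asarin, Schneider and Yovine [14] allowed nondeterminism, in the form of constant differential inclusions on polygons. Pace and Schneider [15] extended this to edges through which a region can be both entered and left, which correspond to our sliding edges.

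These are the closest earlier results, and Lemma 5 descends from their Poincaré–Bendixson arguments. They decide whether some trajectory joins two given sets. Theorem 5 allows nonlinear dynamics, curved domains and nondeterminism together, and it covers alternating modalities. It is derived from a completeness theorem instead of an explicit acceleration of cycles. Dolich and Speissegger [16] studied return maps of a single planar field by model-theoretic means, in connection with Dulac's problem.

O-minimal hybrid systems [17] have finite bisimulations in any dimension, but they require resets that erase the continuous state. Almagor, Kelmendi, Ouaknine and Worrell [18] study the existence of o-minimal invariants for a single linear equation, and decide it under Schanuel's conjecture. The choice of such invariants as certificates follows them.

Invariance of a given semialgebraic set under a polynomial equation is decidable [19] and completely axiomatized in differential dynamic logic [20]. Theorem 1 supplies the complementary fact that, for our systems with rational first integrals, a suitable invariant exists. Platzer and Qian [21] obtain completeness in any dimension for robust safety over a bounded time horizon. Staging sets are due to Sogokon and Jackson [4], and their arrangement in chains is taken from [2].

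## 7 Discussion and Conclusion

For reversal-free planar programs with rational first integrals, invariants and chains of staging sets prove every true property of the form (2). For algebraic coefficients, an algorithm decides whether such a proof exists. The two modes of [2] are integrable in $\mathbb R_{\mathrm{el}}$. Any semialgebraic way of switching between them is therefore covered by Theorem 4 and, for algebraic coefficients, by Theorem 5(b).

Planarity cannot be dropped, since reachability is undecidable for piecewise constant fields in dimension three [22]. Several richer two-dimensional models are undecidable as well [23].

The results have three further limits. The decision procedure is enumerative, and we give no complexity bound. Runs have finitely many switches, as in the semantics of hybrid programs, so nothing is claimed beyond a Zeno time. Finally, (2) does not allow Boolean connectives between modalities. It also does not express that all infinite executions of a nondeterministic program reach the target, which would be the natural specification under disturbances.

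## References

[1] A. Platzer. Differential dynamic logic for hybrid systems. *J. Automated Reasoning* 41, 2008.

[2] B. Martin, K. Ghorbal, E. Goubault, S. Putot. Formal verification of station keeping maneuvers for a planar autonomous hybrid system. FVAV 2017. arXiv:1709.02561.

[3] L. Jaulin. Outer approximation of attractors using an interval quantization. *Reliable Computing* 19, 2013.

[4] A. Sogokon, P. B. Jackson. Direct formal verification of liveness properties in continuous and hybrid dynamical systems. FM 2015.

[5] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.

[8] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

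[9] A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.

[10] A. Macintyre. Turing meets Schanuel. *Ann. Pure Appl. Logic* 167, 2016.

[11] J.-P. Jouanolou. *Équations de Pfaff algébriques*. Lecture Notes in Mathematics 708, Springer, 1979.

[12] O. Maler, A. Pnueli. Reachability analysis of planar multi-linear systems. CAV 1993.

[13] K. Čerāns, J. Vīksna. Deciding reachability for planar multi-polynomial systems. In *Hybrid Systems III*, Springer, 1996, 389–400.

[14] E. Asarin, G. Schneider, S. Yovine. Algorithmic analysis of polygonal hybrid systems, part I: Reachability. *Theoret. Comput. Sci.* 379, 2007.

[15] G. J. Pace, G. Schneider. Relaxing goodness is still good. ICTAC 2008.

[16] A. Dolich, P. Speissegger. An ordered structure of rank two related to Dulac's problem. *Fund. Math.* 198, 2008.

[17] G. Lafferriere, G. J. Pappas, S. Sastry. O-minimal hybrid systems. *Math. Control Signals Systems* 13, 2000.

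[18] S. Almagor, E. Kelmendi, J. Ouaknine, J. Worrell. Invariants for continuous linear dynamical systems. ICALP 2020. arXiv:2004.11661.

[19] J. Liu, N. Zhan, H. Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. EMSOFT 2011.

[20] A. Platzer, Y. K. Tan. Differential equation invariance axiomatization. *J. ACM* 67, 2020.

[21] A. Platzer, L. Qian. Differential equation inductive robustness axiomatization. arXiv:2606.18685, 2026.

[22] E. Asarin, O. Maler, A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.* 138, 1995.

[23] E. Asarin, V. P. Mysore, A. Pnueli, G. Schneider. Low dimensional hybrid systems – decidable, undecidable, don't know. *Inform. and Comput.* 211, 2012.
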